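# Separation of time scales in the Wasserstein distance for Schur stable autoregressive processes with general noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a Schur stable autoregressive process with Gaussian noise, the Wasserstein distance to equilibrium exceeds the distance of the means by a term that decays at twice the contraction rate. Barrera, da Costa, Högele and dos Reis derive this from an affine identity in law, called ergodic interpolation. We show that this identity is not needed. In every dimension and for every $r\ge1$, the double rate holds in the Wasserstein-$r$ distance whenever the noise has a density and a finite moment of order $2r$. We identify the second order term through the score of the stationary law. This gives exact asymptotics for the projected and Sliced distances, and for the full distance if $r>1$. The double rate persists if the noise has a singular part below an explicit threshold, and neither the threshold nor the moment order can be improved. For arbitrary noise with $2r$ moments, discrete noise included, the exact asymptotics hold for the interaction matrix $qI_d$, for almost every $q$ with $|q|$ close enough to one.

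## 1. Introduction

The question is already visible for the scalar recursion
$$X_t(x)=qX_{t-1}(x)+\xi_t,\qquad X_0(x)=x,\qquad 0<|q|<1,$$
with non-constant i.i.d. noise. Let $X_\infty$ have the stationary law, with mean $m$ and variance $\sigma^2$. For Gaussian noise,
$$\mathcal W_r(X_t(x),X_\infty)=|q|^t|x-m|+O(q^{2t}).\tag{1.1}$$
For $q=1/2$ and fair noise $\pm1/2$, on the other hand, $\mathcal W_2(X_t(x),X_\infty)=2^{-t}\sqrt{x^2+1/3}$, and there is only one time scale [4, Example 3.6].

Barrera, da Costa, Högele and dos Reis [4, (Q1)] ask for a general condition under which the two scales separate. Their main theorem [4, Theorem 3.3] assumes *ergodic interpolation*: each $X_t(x)$ is, in law, an affine image of $X_\infty$. They verify this for Gaussian noise and for isotropic stable noise with scalar interaction. It already fails for uniform noise, since then $X_1(x)$ is uniform while $X_\infty$ has a continuous density. Their bounds for general noise [4, Theorem 3.13] show no separation.

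We prove (1.1) for every noise with a density and $2r$ moments, with no assumption on the smoothness or the support of the density. More precisely, if $f$ is the density of $X_\infty$, then uniformly in $x$
$$\mathcal W_r(X_t(x),X_\infty)=\Big\|q^t(x-m)+\frac{\sigma^2q^{2t}}2\,\frac{f'}{f}(X_\infty)\Big\|_r+o(q^{2t}).\tag{1.2}$$
The same formula holds for any noise with $2r$ moments, for almost every $q$ with $|q|$ near one. This includes Rademacher noise, for which $X_t(x)$ takes finitely many values.

Subsection 3.1 contains a dimension-free transport inequality and the multivariate rates, Theorem 3.3. Subsection 3.2 contains the multivariate form of (1.2), Theorem 3.4. It says that ergodic interpolation holds asymptotically once the affine map is replaced by a map built from the score. Subsection 3.3 shows that the hypotheses for the double rate are sharp. All proofs are in the appendices. We do not characterize all noises with the double rate, and we do not recover the rate $|q|^{\alpha t}$ of [4, Corollary 3.12] for $\alpha$-stable noise with $\alpha<2$.

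Apart from [4], the closest results concern fixed smoothing laws. Chen and Niles-Weed [7] obtain the order of $\mathcal W_r$, and exact asymptotics of $\mathcal W_2$, for laws with sub-Gaussian tails under Gaussian smoothing. Autran [3] gives second order expansions of $\mathcal W_1$ for infinitely divisible laws with a Gaussian factor. Aussedat [2] studies the first order effect of a small symmetric shift on singular laws. Here no Gaussian factor is available, and the smoothing has to come from the recursion itself.

Several tools are borrowed. Bounding $\mathcal W_r$ by the velocity of an interpolating curve is standard [1, 11]. Estimating scores of sums through mixtures of uniform laws is an idea of Bobkov, Chistyakov and Götze [6] and Bobkov [5]. For discrete noise we use the counting argument of Erdős [9] and Kahane [10]. Applied directly to $X_t(x)$, it stops just short of the frequency $q^{-2t}$. Lemma B.2 passes that frequency by a difference set argument, in the spirit of the convexity estimates of [8].

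**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|A\|$ for the operator norm, $\|Z\|_r=(\mathbb E|Z|^r)^{1/r}$, and $r^*$ for the conjugate exponent of $r$. The characteristic function of $Z$ is $\widehat Z$, and $\|y\|_{\mathbb Z}$ is the distance from $y$ to the integers. Constants $c,C>0$ may change from line to line and never depend on $t$ or $x$.

## 2. The setup

### 2.1. The autoregressive model

Let $Q,\Sigma\in\mathbb R^{d\times d}$, where $Q$ is Schur stable, that is, has spectral radius less than one. Let $(\xi_j)_{j\ge0}$ be i.i.d. and integrable, and
$$X_t(x)=QX_{t-1}(x)+\Sigma\xi_t,\qquad X_0(x)=x\in\mathbb R^d.$$
Put $X_\infty=\sum_{j\ge0}Q^j\Sigma\xi_j$, $m=\mathbb EX_\infty$ and $\eta_j=\Sigma(\xi_j-\mathbb E\xi_j)$. The difference of the means is
$$a_t=a_t(x)=Q^t(x-m).$$
For $t\ge d$ define the independent vectors
$$R=m+\sum_{j<d}Q^j\eta_j,\qquad T_t=\sum_{d\le j<t}Q^j\eta_j,\qquad Y_t=\sum_{j\ge t}Q^j\eta_j .$$
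Then
$$X_t(x)\overset{\mathsf d}=a_t+R+T_t,\qquad X_\infty=R+T_t+Y_t,\qquad Y_t\overset{\mathsf d}=Q^{t-d}T_\infty.\tag{2.1}$$

Let $F_i$ be the span of the supports of $Q^j\eta_0$, $j\ge i$, and let $F=F_d$. The decreasing chain $F_{i+1}=QF_i$ is constant from $i=d$ on, so $Q|_F$ is invertible. The vectors $T_t,Y_t$ take values in $F$. We assume throughout that $F\ne\{0\}$, since otherwise $X_t(x)\overset{\mathsf d}=a_t+X_\infty$ for $t\ge d$.

Let $\rho$ and $\lambda$ be the largest and the smallest modulus of an eigenvalue of $Q|_F$, and put
$$\varepsilon_t=\|Q^t|_F\|.$$
By the Jordan form, $\varepsilon_t\asymp(1+t)^{i}\rho^t$ for some integer $0\le i<d$.

### 2.2. The singularity index

A probability measure on $F$ is *Rajchman* if its Fourier transform vanishes at infinity in $F$.

**Definition 2.1.** The *singularity index* $\theta\in[0,1]$ is the infimum of $b^{1/k}$ over all $k\ge1$ and $b\in[0,1]$ for which
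$$\operatorname{Law}(T_{d+k})=(1-b)\alpha+b\alpha',\tag{2.2}$$
where $\alpha,\alpha'$ are probability measures on $F$ and $\alpha$ is Rajchman.

**Remark 2.2.**

1. Suppose $\xi_0$ has a density on some affine subspace. By the Cayley–Hamilton theorem $T_{2d}$ has a density on $F$, so $\theta=0$. This covers every stable $\mathsf{AR}(p)$ and $\mathsf{ARMA}(p,q)$ model whose innovations have a density.
2. For $d=1$, the index $\theta$ is at most the mass of the singular part of the noise.

### 2.3. Wasserstein distances and scores

The distance $\mathcal W_r(U,V)$ is the infimum of $\|U-V\|_r$ over all couplings. The Sliced distance is given by
$$S\mathcal W_r(U,V)^r=\int_{|v|=1}\mathcal W_r(\langle v,U\rangle,\langle v,V\rangle)^r\,dv,$$
where $dv$ is the uniform probability measure on the sphere.

If $Z$ has a density $f\in W^{1,1}$, its *score* is $(\nabla f/f)(Z)$, and we set
$$\mathcal I_r(Z)=\|(\nabla f/f)(Z)\|_r=r\|\nabla f^{1/r}\|_{L^r}.$$
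Otherwise $\mathcal I_r(Z)=\infty$. For the $F$-valued vectors in Appendix C, densities and gradients are taken in $F$.

Suppose an integrable random vector $H$ satisfies $\mathbb E\nabla\varphi(Z)=-\mathbb E[\varphi(Z)H]$ for all $\varphi\in C_c^\infty$. Then $Z$ has score $\mathbb E[H\mid Z]$. Jensen's inequality therefore gives
$$\mathcal I_r(Z+Z')\le\mathcal I_r(Z),\qquad \mathcal I_r(Z)^r\le\mathbb E\,\mathcal I_r(Z\mid\omega)^r,\qquad \mathcal I_r(AZ)\le\|A^{-1}\|\,\mathcal I_r(Z).\tag{2.3}$$
Here $Z'$ is independent of $Z$, the matrix $A$ is invertible, and $\mathcal I_r(Z\mid\omega)$ refers to the conditional law given a random element $\omega$.

A *test function* is a function with bounded Lipschitz gradient. Let $V$ take values in $\mathbb R^\ell$, and let $H\in L^r$ be an $\mathbb R^\ell$-valued function of $V$. For $r>1$ put
$$[H]_{r,V}=\sup\{\mathbb E\langle\nabla\varphi(V),H\rangle:\ \varphi\text{ a test function},\ \|\nabla\varphi(V)\|_{r^*}\le1\}.$$
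For $r=2$ this is the norm of the projection of $H$ onto gradients. For $\ell=1$ it equals $\|H\|_r$, and in that case we also set $[H]_{1,V}=\|H\|_1$.

## 3. Main results

### 3.1. The double rate without ergodic interpolation

The following inequality takes the place of the affine transport estimate in [4].

**Lemma 3.1 (Centered perturbations).** Let $1\le r\le p\le 2r$. Let $Z\in L^r$ satisfy $\mathcal I_r(Z)<\infty$, and let $Y\in L^p$ be centered and independent of $Z$. Put $\Delta=Y-Y'$, where $Y'$ is an independent copy of $Y$. Then
$$\mathcal W_r(Z,Z+Y)\le r\,\mathcal I_r(Z)^{p/r-1}\|\Delta\|_p^{p/r}.$$
For $p=2r$ the factor $r$ can be replaced by $1/4$.

We have $X_\infty\overset{\mathsf d}=X_t(m)+Q^t(X'_\infty-m)$ with an independent copy $X'_\infty$. Together with (2.3), the lemma gives an explicit bound.

**Corollary 3.2.** If $\xi_0\in L^{2r}$ and $\mathcal I_r(X_k(0))<\infty$ for some $k$, then for all $x$ and all $t\ge k$
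$$0\le\mathcal W_r(X_t(x),X_\infty)-|a_t|\le\tfrac14\,\mathcal I_r(X_k(0))\,\|Q^t(X_\infty-X_\infty')\|_{2r}^2 .$$

The first main result needs no finite Fisher information.

**Theorem 3.3 (Separation of time scales).** Let $1\le r\le p\le2r$, $\xi_0\in L^p$ and $\vartheta>\theta$. Then for all $x$ and all $t\ge d$
$$\max\{|a_t|,c\,\varepsilon_t^2\}\le\mathcal W_r(X_t(x),X_\infty)\le|a_t|+C\Big(\varepsilon_t^{p/r}+(\rho\,\vartheta^{1/r})^t\Big).$$
In particular, if $\xi_0\in L^{2r}$ and $\theta<\rho^r$, then
$$\max\{|a_t|,c\,\varepsilon_t^2\}\le\mathcal W_r(X_t(x),X_\infty)\le|a_t|+C\varepsilon_t^2.\tag{3.1}$$

Thus the noise term is exponentially smaller than $\varepsilon_t$ whenever $p>r$ and $\theta<1$. For $d=1$, the condition $\theta<1$ holds for every noise that is not purely singular.

### 3.2. Asymptotic ergodic interpolation

Put $\Gamma_t=Q^t\operatorname{Cov}(X_\infty)(Q^t)^T$. For $t\ge d$ this is the covariance of $Y_t$, so $\|\Gamma_t\|\le C\varepsilon_t^2$.

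**Theorem 3.4 (Interpolation by the score).** There is a Lebesgue null set $\mathcal N\subset(-1,1)$ with the following property. Let $r\ge1$ and $\xi_0\in L^{2r}$, and assume one of the two conditions below.

- **(a)** $\theta<\lambda^r$. This holds if the noise has a density.
- **(b)** $Q=qI_d$ with $q_0<|q|<1$ and $q\notin\mathcal N$, where $q_0<1$ is a constant depending only on $r$, $d$ and the law of $\eta_0$.

Then $X_\infty$ has a score along $F$. That is, there is a centered, $F$-valued function $\mathsf S\in L^r$ of $X_\infty$ with
$$\mathbb E\langle h,\nabla\varphi(X_\infty)\rangle=-\mathbb E[\varphi(X_\infty)\langle h,\mathsf S\rangle],\qquad h\in F,\ \varphi\in C_c^\infty(\mathbb R^d).$$
For $B\in\mathbb R^{\ell\times d}$ put $V=BX_\infty$ and $H_t=\frac12B\Gamma_t\,\mathbb E[\mathsf S\mid V]$. Then, uniformly in $x\in\mathbb R^d$,
$$\mathcal W_r\big(BX_t(x),\,V+Ba_t+H_t\big)=o(\varepsilon_t^2).\tag{3.2}$$
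In particular (3.1) holds. If $r>1$ or $\ell=1$, then also, uniformly in $x$,
$$\mathcal W_r(BX_t(x),BX_\infty)=[Ba_t+H_t]_{r,V}+o(\varepsilon_t^2).\tag{3.3}$$

For Gaussian noise $\mathsf S$ is an affine function of $X_\infty$, so the interpolation (3.2) is affine, as in [4].

Let $\mathsf S_v$ be the score of $\langle v,X_\infty\rangle$ if $v\notin F^\perp$, and let $\mathsf S_v=0$ otherwise. Put
$$w_t(v,x)=\big\|\langle v,a_t\rangle+\tfrac12\langle v,\Gamma_tv\rangle\,\mathsf S_v\big\|_r .$$

**Corollary 3.5 (Projected and Sliced distances).** Under the hypotheses of Theorem 3.4, for each $v$ and uniformly in $x$,
$$\mathcal W_r(\langle v,X_t(x)\rangle,\langle v,X_\infty\rangle)=w_t(v,x)+o(\varepsilon_t^2),$$
$$S\mathcal W_r(X_t(x),X_\infty)=\Big(\int_{|v|=1}w_t(v,x)^r\,dv\Big)^{1/r}+o(\varepsilon_t^2).$$

For $d=1$ this is (1.2).

### 3.3. Sharpness

**Proposition 3.6.** Let $d=1$, $\Sigma=1$ and $Q=q\in(0,1)$, and write $W_t=\mathcal W_r(X_t(m),X_\infty)$.

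1. If $r>1$ and $\xi_0\in L^{\max(2,r)}$, then
$$\liminf_{t\to\infty} q^{-2t}W_t\ge\tfrac12\operatorname{Var}(X_\infty)\,\mathcal I_r(X_\infty).$$
2. Let $\xi_0$ have law $b\delta_0+(1-b)\operatorname{Unif}[1,2]$ with $0<b<1$. Then $\theta=b$ and $W_t\ge c(qb^{1/r})^t$. The bound (3.1) fails if $b>q^r$, and also if $b=q^r$ and $r>1$.
3. For $r\le p<2r$ there is a noise in $L^p$ with a density such that $W_t^r\ge q^{pt}/t$ for infinitely many $t$.

By (1), in this setting the double rate forces the stationary law to have a score in $L^r$. By (2) and (3), neither of the exponential rates $\rho\theta^{1/r}$ and $\rho^{p/r}$ in Theorem 3.3 can be lowered in general.

## Appendix A. Transport estimates

We use the following result [1, Theorem 8.2.1].

**Superposition principle.** Let $(\mu_s)_{s\in[0,1]}$ be a weakly continuous curve of probability measures on $\mathbb R^\ell$. Suppose that $\partial_s\mu_s+\operatorname{div}(v_s\mu_s)=0$ for a Borel field $v$, and that $\int_0^1\!\int|v_s|^p\,d\mu_s\,ds<\infty$ for some $p>1$. Then there is a process $(\gamma_s)$ with $\gamma_s\sim\mu_s$ and
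$$\gamma_s=\gamma_0+\int_0^sv_w(\gamma_w)\,dw.$$

It applies to the laws of $Z+sY$, with $v_s(Z+sY)=\mathbb E[Y\mid Z+sY]$, whenever $Y\in L^p$ for some $p>1$.

**Proof of Lemma 3.1.** If $p=r$, use $\mathcal W_r(Z,Z+Y)\le\|Y\|_r\le\|\Delta\|_r$. So let $p>r$.

Let $f$ be the density of $Z$ and $g=f^{1/r}$. The density of $Z+sY$ is $f_s(y)=\mathbb Ef(y-sY)$. Its velocity is $v_s=J_s/f_s$, where, because $Y$ is centered,
$$J_s(y)=\mathbb E[Yf(y-sY)]=\tfrac12\mathbb E\big[\Delta\,(f(y-sY)-f(y-sY'))\big].$$
For an event $\mathcal A$ determined by $(Y,Y')$, let $J_s^{\mathcal A}$ be the last expression with $\mathbf 1_{\mathcal A}$ inserted.

Fix $y$ and put $G=g(y-sY)$ and $G'=g(y-sY')$. Both have $L^r$ norm $f_s(y)^{1/r}$. Write
$$G^r-G'^r=r(G-G')\int_0^1(wG+(1-w)G')^{r-1}dw .$$
By Minkowski's inequality the integral has $L^{r^*}$ norm at most $f_s(y)^{1-1/r}$. Hölder's inequality gives
$$|J_s^{\mathcal A}(y)|^r\le(r/2)^rf_s(y)^{r-1}\,\mathbb E\big[\mathbf 1_{\mathcal A}|\Delta|^r|G-G'|^r\big].$$
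Divide by $f_s^{r-1}$ and integrate over $\{f_s>0\}$. Since $\|g(\cdot+h)-g\|_{L^r}\le\min\{2,|h|\,\mathcal I_r(Z)/r\}$, we obtain
$$\Big\|\frac{J_s^{\mathcal A}}{f_s}(Z+sY)\Big\|_r\le\frac r2\Big\|\mathbf 1_{\mathcal A}|\Delta|\min\Big\{2,\frac{s|\Delta|\,\mathcal I_r(Z)}r\Big\}\Big\|_r.\tag{A.1}$$

By superposition, $\mathcal W_r(Z,Z+Y)\le\int_0^1\|v_s(Z+sY)\|_r\,ds$. Take the sure event in (A.1). The inequality $\min\{2,z\}\le2z^{p/r-1}$ gives the first claim. The inequality $\min\{2,z\}\le z$ gives the second. ∎

Let $r>1$, let $\varphi$ be a test function, and suppose $\mathcal W_r(V_n,V)\to0$. Integrate $\nabla\varphi$ along the segments of an optimal coupling and apply Hölder's inequality. This gives
$$|\mathbb E\varphi(V_n)-\mathbb E\varphi(V)|\le\big(\|\nabla\varphi(V)\|_{r^*}+o(1)\big)\mathcal W_r(V_n,V).\tag{A.2}$$
The next lemma is a form of the tangent space calculus of [1, Chapter 8].

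**Lemma A.1.** Let $V$ and $H=h(V)$ be $\mathbb R^\ell$-valued and in $L^r$, with $r>1$ or $\ell=1$. Then $\delta^{-1}\mathcal W_r(V+\delta H,V)\to[H]_{r,V}$ as $\delta\downarrow0$, uniformly for $H$ in compact subsets of $L^r$.

*Proof.* Both sides are $1$-Lipschitz in $H$, so it suffices to treat a fixed $H$. For a test function $\varphi$,
$$\mathbb E\varphi(V+\delta H)-\mathbb E\varphi(V)=\delta\,\mathbb E\langle\nabla\varphi(V),H\rangle+o(\delta).$$
For $r>1$ the lower bound follows from (A.2). For $r=\ell=1$ it follows by taking $\varphi'\in C_c^\infty$ with $|\varphi'|\le1$.

The upper bound is trivial for $\ell=1$, so let $r>1$. By the Hahn–Banach theorem $h=\tilde h+w$, where $\|\tilde h(V)\|_r=[H]_{r,V}$ and $\mathbb E\langle\nabla\varphi(V),w(V)\rangle=0$ for all test functions. Hence the constant curve $\operatorname{Law}(V)$ solves the continuity equation with velocity $w$.

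Let $\gamma$ be the associated process. All $\gamma_s$ have the law of $V$. Approximating $w$ by bounded Lipschitz maps therefore shows that $w(\gamma_s)\to w(\gamma_0)$ in $L^r$ as $s\downarrow0$. Consequently
$$\mathcal W_r(V+\delta H,V)\le\|\gamma_0+\delta h(\gamma_0)-\gamma_\delta\|_r=\delta\|\tilde h(V)\|_r+o(\delta).\qquad∎$$

## Appendix B. Fourier estimates

**Lemma B.1.** For $r>1$ there is an integer $M=M(r,d)$ with the following property. Let $Z=Z_1+\dots+Z_M$, where the $Z_i$ are independent vectors in a Euclidean space of dimension at most $d$ and
$$\mathbb E|Z_i|\le K,\qquad|\widehat{Z_i}(u)|\le K(1+|u|)^{-d-2}.\tag{B.1}$$
Then $\mathcal I_r(Z)\le C(r,d,K)$. If a sequence of such sums, with the same $K$, converges in law, then their densities converge in $W^{1,1}$.

*Proof.* Let $n=\lfloor r\rfloor+1$ and $M=(d+2)n$. By Fourier inversion, $Z_i$ has a $C$-Lipschitz density $f_i$. Let $f_i^{(j)}$ equal the infimum of $f_i$ on each dyadic cube of side $2^{-j}$, and put $f_i^{(-1)}=0$. Splitting at radius $2^{j/(d+1)}$ gives
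$$\int(f_i-f_i^{(j)})\le C2^{-j/(d+1)}.$$
The decomposition $f_i=\sum_{j\ge0}(f_i^{(j)}-f_i^{(j-1)})$ shows that $Z_i\overset{\mathsf d}=A_i+2^{-J_i}U_i$. Here $U_i$ is uniform on the unit cube and independent of $(A_i,J_i)$, and $\mathbb P(J_i>j)\le C2^{-j/(d+1)}$. Take these triples independent.

Let $J$ be the $n$-th smallest of the $J_i$. If $J>j$, then more than $(d+1)n$ of the $J_i$ exceed $j$. Hence $\mathbb P(J>j)\le C2^{-nj}$ and $\mathbb E2^{rJ}\le C$.

Condition on all $(A_i,J_i)$. If $J_i\le J$, then $2^{-J_i}U_i$ is in law the sum of $2^{-J}U_i$ and an independent discrete vector. So the conditional law of $Z$ has the law of $2^{-J}(U_1+\dots+U_n)$ as a convolution factor.

The coordinates of $U_1+\dots+U_n$ are independent. Their density is Lipschitz, positive on $(0,n)$, symmetric, and equal to $y^{n-1}/(n-1)!$ on $[0,1]$. As $n>r$, it follows that $\mathcal I_r(U_1+\dots+U_n)<\infty$. Now (2.3) gives $\mathcal I_r(Z)^r\le C\,\mathbb E2^{rJ}\le C$.

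For the last claim, dominated convergence in the inversion formula shows that the densities and their gradients converge uniformly. Their tails are uniformly small in $L^1$ by tightness and
$$\int_{|y|>b}|\nabla f|\le\mathcal I_r(Z)\,\mathbb P(|Z|>b)^{1-1/r}.\qquad∎$$

In the next lemma it is essential that the exponent $11/10$ exceeds one.

**Lemma B.2.** There are $c_0>0$ and a null set $\mathcal E\subset[2,4]$ with the following property. For each $\beta\in[2,4]\setminus\mathcal E$, all sufficiently large $n$, and all $1\le v\le\beta^{11n/10}$,
$$\sum_{j=0}^n\|v\beta^j\|_{\mathbb Z}^2>c_0n.\tag{B.2}$$

*Proof.* All constants in this proof are absolute. Fix a large $n$. Cover $[2,4]$ by consecutive intervals $[\beta_0,\beta_0+h]$, where
$$N=\beta_0^n,\qquad h=N^{-11/20}.$$
On such an interval $(\beta/\beta_0)^j=1+O(nh)$ for $j\le 2n$. Fix one interval and a power of two $V$ with $1\le V\le2N^{11/10}$. Note that $Vh^2\le2$.

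Call a point $(v,\beta)\in[V,2V]\times[\beta_0,\beta_0+h]$ *bad* if (B.2) fails. Its *code* is the sequence $(K_j)_{0\le j\le n}$ of nearest integers to $v\beta^j$. Through $K_n/K_{n-1}$, the code determines $\beta$ up to $O(1/(VN))$. Write $\delta=\beta-\beta_0$ and $\mathsf Dy_j=y_{j+1}-\beta_0y_j$, so that $\mathsf D^i(v\beta^j)=v\beta^j\delta^i$.

*Step 1: the Erdős–Kahane count.* Call an integer sequence *admissible* if it equals $y+e$ with
$$|\mathsf D^4y_j|\le\tfrac14,\qquad|e_j|\le1,\qquad\sum_je_j^2\le4c_0n.$$
Since $VNh^4\le 2N^{-1/10}$, codes and differences of two codes are admissible.

An admissible sequence $K$ satisfies $|\mathsf D^4K_j|\le\frac14+5^4\max_{0\le i\le4}|e_{j+i}|$. Given the earlier terms, this leaves at most $1300$ values for $K_{j+4}$. If the maximum is below $5^{-5}$, it leaves at most one. The maximum is at least $5^{-5}$ for at most $Cc_0n$ indices $j$.

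Put $\epsilon=1/100$. For $c_0$ small enough, the number of admissible sequences with given first four terms is therefore at most
$$\sum_{i\le Cc_0n}\binom ni1300^i\le2^{\epsilon n}\le N^\epsilon.$$

For a code, $K_0=v+O(1)$ and $\mathsf DK_0=v\delta+O(1)$, while $\mathsf D^2K_0$ and $\mathsf D^3K_0$ are $O(1)$. Suppose $v$ is confined to an interval of length $L\ge1$ and $\delta$ to an interval of length $l$. Choosing $K_0,\dots,K_3$ in turn, we find that the number of codes is at most
$$CL(1+Vl)N^\epsilon.\tag{B.3}$$

*Step 2: $V\le N^{9/10}$.* Apply (B.3) with $L=V$ and $l=h$. The values of $\beta$ occurring in bad points have measure at most
$$C(1+Vh)N^{\epsilon-1}\le ChN^{\epsilon-1/10}.$$

*Step 3: $V>N^{9/10}$.* Put $L=Vh$ and $\sigma=L^{-1/3}$. Cover $[V,2V]$ by $O(1/h)$ intervals $[v_0,v_0+L]$ and fix one. Let $\mathcal P$ contain one bad point with $v$ in this interval for each code that occurs there. We count the ordered pairs $(v,\beta),(v',\beta')$ of points of $\mathcal P$.

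By (B.3), at most $C|\mathcal P|L^{5/3}N^\epsilon$ pairs have $|\delta-\delta'|\le\sigma h$.

Consider the other pairs. We have $v-v'=O(L)$ and $v\delta-v'\delta'=O(L)$, while $v\delta^i-v'\delta'^i=O(1)$ for $i=2,3$. By Step 1, the difference of the two codes takes at most $CL^2N^\epsilon$ values. Fix this difference $\tilde K$. We show that it nearly determines $\delta$.

Put $U=v_0\beta_0^{n-2}\asymp VN$, $w=v\beta^{n-2}$ and $w'=v'\beta'^{\,n-2}$. Then $w,w'=U(1+O(nh))$ and $Uh^3\ge1$. The numbers
$$m_i=\mathsf D^i\tilde K_{n-2}=w\delta^i-w'\delta'^i+O(1),\qquad i=1,2,$$
depend only on $\tilde K$. Using the identity
$$w\delta^2-w'\delta'^2=(\delta+\delta')(w\delta-w'\delta')-\delta\delta'(w-w'),$$
we get
$$m_1=U(\delta-\delta')+O(nUh^2),\qquad m_2=(\delta+\delta')m_1+O(nUh^3).$$
Since $\sigma\ge cN^{-11/60}$, we have $nh/\sigma\to0$, and so $|m_1|\ge U\sigma h/2$. Hence
$$2\delta=\frac{m_1}U+\frac{m_2}{m_1}+O(nh^2/\sigma).$$
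By (B.3) and $Vh^2\le2$, there are at most $CnL^{4/3}N^\epsilon$ choices for the first point. The first point and $\tilde K$ determine the second.

Altogether,
$$|\mathcal P|^2\le C|\mathcal P|L^{5/3}N^\epsilon+CnL^{10/3}N^{2\epsilon},$$
so $|\mathcal P|\le CnL^{5/3}N^\epsilon$. The values of $\beta$ occurring in bad points thus have measure at most
$$\frac{CnL^{5/3}N^\epsilon}{hVN}=Cnh\,V^{2/3}h^{-1/3}N^{\epsilon-1}\le Cnh\,N^{\epsilon-1/12}.$$

*Step 4.* Sum over the $O(n)$ values of $V$ and over the intervals $[\beta_0,\beta_0+h]$. The set of $\beta$ for which (B.2) fails at level $n$ for some allowed $v$ has measure at most $Cn^22^{-n(1/12-\epsilon)}$. The Borel–Cantelli lemma finishes the proof. ∎

## Appendix C. Proofs of the main results

Below, $G_1,G_2,\dots$ are i.i.d. with a smooth compactly supported density on $F$, and are independent of everything else. Their characteristic function decays faster than any power.

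### C.1. Proofs of Subsection 3.1

**A conditional smoothing.** Suppose $\theta<\vartheta_1<1$. Fix $r_1>r$ and let $M=M(r_1,d)$ be as in Lemma B.1. Choose a decomposition (2.2) with $b<\vartheta_1^k$, taking $\alpha'=\alpha$ if $b=0$. Both measures have a finite first moment. Put
$$A=Q^k|_F,\qquad\Lambda=\|A^{-1}\|\ge\rho^{-k},\qquad n=\lfloor(t-d)/k\rfloor .$$

Let $\omega=(\omega_l)_{l\ge0}$ be i.i.d. in $\{0,1\}$ with $\mathbb P(\omega_l=0)=b$. Given $\omega$, let the vectors $\zeta_l$ be independent, with law $\alpha$ if $\omega_l=1$ and law $\alpha'$ otherwise. We may realize $T_t$ as $\sum_{l<n}A^l\zeta_l$ plus an independent remainder that tends to zero in probability. We take $Y_t$ independent of all these variables.

Choose $z\in(0,1)$ with $b+z<\vartheta_1^k$. Then choose $0<\delta<1-b$ with $z^{-\delta}(b+z)\le\vartheta_1^k$. Let $\tau$ be the first minimizer of
$$i\mapsto\omega_0+\dots+\omega_{i-1}-\delta i,\qquad i\ge0.$$
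It is finite by the law of large numbers. The minimum is nonpositive, so Markov's inequality for $z^{\omega_0+\dots+\omega_{i-1}}$ gives
$$\mathbb P(\tau=i)\le\vartheta_1^{ki}.\tag{C.1}$$
By minimality, the set $\mathcal L=\{l\ge0:\omega_{\tau+l}=1\}$ has at least $\delta i$ elements in $[0,i)$, for every $i$. Define
$$U_j=\sum_{l\in\mathcal L,\ l<j}A^l\zeta_{\tau+l},\qquad N_j=\Lambda^{-3j}(G_1+\dots+G_M).$$

*Claim.* Given $\omega$, the vector $U_j+N_j$ is a sum of $M$ independent vectors satisfying (B.1), with $K$ independent of $\omega$ and $j$. In particular,
$$\mathcal I_{r_1}(U_j+N_j\mid\omega)\le C.\tag{C.2}$$

To prove this, deal the elements of $\mathcal L$ cyclically into $M$ classes, and give each class one of the vectors $\Lambda^{-3j}G_i$. The first moments are bounded by a geometric series. Each class has at least $\delta i/M-1$ elements in $[0,i)$.

Let $D=3(d+2)$ and define $\kappa$ by $\kappa^{\delta/M}=\Lambda^{-D}$. Choose $u_0\ge1$ such that $|\widehat\alpha(u)|\le\kappa$ for $|u|\ge u_0$. For such $u$ put $i=\min\{j,\lfloor\log_\Lambda(|u|/u_0)\rfloor\}$. Then $|(A^l)^Tu|\ge u_0$ for $l<i$. So the part of $U_j$ belonging to one class has a characteristic function bounded by
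$$\kappa^{\delta i/M-1}\le C\max\{|u|^{-D},\Lambda^{-Dj}\}.$$
Multiplying by $|\widehat{G_1}(\Lambda^{-3j}u)|\le C\min\{1,\Lambda^{Dj}|u|^{-d-2}\}$ proves the claim.

**Proof of Theorem 3.3.** *Upper bound.* By (2.1), it suffices to estimate $\mathcal W_r(T_t,T_t+Y_t)$. If $\theta=1$, the bound $\|Y_t\|_r\le C\varepsilon_t$ is enough. Otherwise use the construction above with $\theta<\vartheta_1<\min\{\vartheta,1\}$, and condition on $\omega$.

Suppose $\tau\le n$ and put $j=n-\tau$. Then $T_t$ is the sum of $A^\tau U_j$ and a conditionally independent vector. Moreover $\|A^{-\tau}Y_t\|_p\le C\|A^j\|$ and $\|N_j\|_r\le C\|A^j\|^{p/r}$. By Lemma 3.1 and (C.2), the conditional distance is at most
$$\|A^\tau\|\Big(2\|N_j\|_r+\mathcal W_r\big(U_j+N_j,\,U_j+N_j+A^{-\tau}Y_t\big)\Big)\le C\|A^\tau\|\,\|A^{j}\|^{p/r}.$$
On the event $\{\tau>n\}$, which has probability at most $C\vartheta_1^{kn}$, the conditional distance is at most $\|Y_t\|_r\le C\|A^n\|$.

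The cost $\mathcal W_r^r$ is convex under mixtures. Using (C.1) and $\|A^{n-i}\|\le C\rho^{-ki}\varepsilon_t$, we obtain
$$\mathcal W_r(T_t,T_t+Y_t)^r\le C\sum_{i=0}^n\vartheta_1^{ki}\|A^i\|^r\|A^{n-i}\|^p\le C\varepsilon_t^p\sum_{i=0}^n(1+i)^{dr}(\vartheta_1\rho^{r-p})^{ki}.$$
If $\vartheta_1\rho^{r-p}<1$, this is at most $C\varepsilon_t^p$. Otherwise it is at most a polynomial in $t$ times $(\vartheta_1\rho^r)^t$, and hence at most $C(\vartheta\rho^r)^t$. For (3.1), take $p=2r$ and $\vartheta=\rho^r$.

*Lower bound.* The bound $|a_t|$ is Jensen's inequality. The summands of $T_\infty$ are independent and centered, and their supports span $F$. So $T_\infty$ lies in no affine hyperplane of $F$, and $1-|\widehat{T_\infty}(w)|\ge c|w|^2$ for small $w\in F$.

Choose $u\in F$ of small fixed length at which the adjoint of $(Q|_F)^{t-d}$ attains its norm. Then $|\widehat{X_t(x)}(u)|\ge|\widehat{X_\infty}(u)|\ge1/2$, and
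$$|u|\,\mathcal W_1(X_t(x),X_\infty)\ge|\widehat{X_t(x)}(u)|-|\widehat{X_\infty}(u)|=|\widehat{X_t(x)}(u)|\big(1-|\widehat{Y_t}(u)|\big)\ge c\,\varepsilon_t^2.\qquad∎$$

### C.2. Proofs of Subsection 3.2

**Lemma C.1.** Under the hypotheses of Theorem 3.4 there are $r_1>r$ and $F$-valued vectors $Z_t$ with
$$\mathcal W_r(Z_t,T_t)=o(\varepsilon_t^2),\qquad\sup_t\mathcal I_{r_1}(Z_t)<\infty,$$
whose densities $f_t$ converge in $W^{1,1}(F)$ to a density $f$ of $T_\infty$.

*Proof in case (a).* Choose $r_1>r$ and $\theta<\vartheta_1<\lambda^{r_1}$, and use the construction of C.1. Put $j=(n-\tau)^+$ and $Z_t=T_t+A^\tau N_j$.

As $\vartheta_1<\rho^r$, there is $\chi$ with $\max\{(\vartheta_1\rho^r)^k,\rho^{3rk}\}<\chi<\rho^{2rk}$. By (C.1),
$$\|Z_t-T_t\|_r^r\le C\sum_{i\ge0}\vartheta_1^{ki}\|A^i\|^r\Lambda^{-3r(n-i)^+}\le C(n+1)\chi^n=o(\varepsilon_t^{2r}).$$

By (2.3) and (C.2), $\mathcal I_{r_1}(Z_t\mid\omega)\le C\|A^{-\tau}\|$. The right side is in $L^{r_1}$ because $\vartheta_1<\lambda^{r_1}$. Hence $\mathcal I_{r_1}(Z_t)\le C$.

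Given $\omega$, the densities of $U_j+N_j$ converge in $W^{1,1}$ by Lemma B.1. The conditionally independent vector $T_t-A^\tau U_j$ converges in law. Since translation is continuous in $W^{1,1}$, the conditional densities of $Z_t$ converge in $W^{1,1}$. Their norms are at most $1+C\|A^{-\tau}\|$, so dominated convergence applies to the average over $\omega$.

*Proof in case (b).* Let $\mathcal N$ be the set of $q$ such that $|q|^{-k}\in\mathcal E$ for some $k\ge1$. This is a null set. Take $r_1=r+1$ and $M=M(r_1,d)$.

For $1/2\le|q|<1$ with $q\notin\mathcal N$, let $k$ be the least integer with $\beta:=|q|^{-k}\ge2$. Then $\beta\in[2,4]\setminus\mathcal E$, and $k\to\infty$ as $|q|\to1$.

Let $\Delta=\eta_0-\eta_1$. By compactness there are $K_0,p_0>0$, independent of $q$, such that
$$\mathbb P(K_0^{-1}<|\langle e,\Delta\rangle|<K_0)\ge p_0\quad\text{for all unit vectors }e\in F.$$
Since $|\widehat{\eta_0}(u)|^2=\mathbb E\cos\langle u,\Delta\rangle$ and $1-\cos2\pi y\ge8\|y\|_{\mathbb Z}^2$, we have
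$$|\widehat{\eta_0}(u)|\le\exp\big(-4\,\mathbb E\|\langle u,\Delta\rangle/2\pi\|_{\mathbb Z}^2\big).\tag{C.3}$$

Let $t$ be large and $n=\lfloor(t-d)/k\rfloor-1$. Each residue class modulo $k$ in $\{d,\dots,t-1\}$ contains a progression $a,a+k,\dots,a+kn$ with $a<d+k$. Let $u\in F$ be large, with $|u|\le c_1|q|^{-2.1t}$.

On the event above for $e=u/|u|$, the number $z=|q|^a|\langle u,\Delta\rangle|/2\pi$ is comparable to $|u|$. It satisfies $z\le\beta^{2.1n}$ if $c_1$ is small. Put
$$n'=\min\{n,\lfloor\log_\beta z\rfloor\},\qquad v=z\beta^{-n'}.$$
Then $1\le v\le\beta^{11n'/10}$, and $n'\ge\frac13\log|u|-C$ because $2.1\log4<3$. Lemma B.2 gives
$$\sum_{j=0}^n\|z\beta^{-j}\|_{\mathbb Z}^2\ge\sum_{j=0}^{n'}\|v\beta^j\|_{\mathbb Z}^2\ge\frac{c_0}3\log|u|-C.$$
By (C.3), the part of $T_t$ in one residue class has a characteristic function bounded by $C|u|^{-c_0p_0}$ in this range. The exponent does not depend on $q$.

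Choose $q_0$ so that $k\ge M\lceil(d+2)/(c_0p_0)\rceil$ for $|q|>q_0$. Divide the residue classes into $M$ groups, each with at least $(d+2)/(c_0p_0)$ classes. Set
$$Z_t=T_t+|q|^{2.05t}(G_1+\dots+G_M),$$
and assign one $G_i$ to each group. For $|u|\le c_1|q|^{-2.1t}$, the bound (B.1) has just been proved. For larger $u$ it follows from the decay of $\widehat{G_1}$, since then $|q|^{2.05t}|u|\ge c|u|^{1/42}$. For the finitely many small $t$, it follows from the decay of $\widehat{G_1}$ alone.

The first moments are bounded, so Lemma B.1 applies with $K$ independent of $t$. Finally, $\|Z_t-T_t\|_r=o(q^{2t})$. ∎

**Proof of Theorem 3.4.** Take $Z_t,f_t,f,r_1$ from Lemma C.1. By Fatou's lemma $\mathcal I_{r_1}(T_\infty)<\infty$. Since $X_\infty=R+T_\infty$ with independent summands,
$$\mathsf S=\mathbb E[(\nabla f/f)(T_\infty)\mid X_\infty]\in L^{r_1}$$
has the required properties. Write $\mathbb E[\mathsf S\mid V]=\psi(V)$, and let $\mu$ be the law of $V$.

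Take $R,Z_t,Y_t$ independent, with $Y_t=Q^{t-d}T$ and $T\overset{\mathsf d}=T_\infty$. For $s\in[0,1]$ put
$$V_s=B(R+Z_t+sY_t),\qquad v_s(V_s)=\mathbb E[BY_t\mid V_s],$$
and let $\mu_s$ be the law of $V_s$. These objects depend on $t$. All limits below are as $t\to\infty$ and are uniform in $s$.

*Step 1: the velocity.* The density $\mathbb Ef_t(\cdot-sY_t)$ tends to $f$ in $L^1$. As $Y_t$ is centered,
$$J_s:=\mathbb E[Y_tf_t(\cdot-sY_t)]=-\int_0^s\mathbb E\big[Y_tY_t^T\,\nabla f_t(\cdot-wY_t)\big]dw.$$
Let $\Omega$ be the modulus of continuity of translations of $\nabla f$ in $L^1$. It is bounded and vanishes at zero. Since $|Y_t|\le C\varepsilon_t|T|$, dominated convergence gives
$$\|J_s+s\Gamma_t\nabla f\|_{L^1}\le\mathbb E\Big[|Y_t|^2\big(\|\nabla f_t-\nabla f\|_{L^1}+\Omega(|Y_t|)\big)\Big]=o(\varepsilon_t^2).$$
Convolution with the law of $R$ and push-forward by $B$ do not increase total variation. Therefore
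$$\|\mu_s-\mu\|_{TV}\to0,\qquad\|v_s\mu_s+sB\Gamma_t\psi\,\mu\|_{TV}=o(\varepsilon_t^2).$$
For every bounded Lipschitz map $h:\mathbb R^\ell\to\mathbb R^d$ it follows that
$$\mathbb E|v_s(V_s)+sB\Gamma_th(V_s)|\le C\varepsilon_t^2\|(h-\psi)(V)\|_1+o(\varepsilon_t^2),\tag{C.4}$$
with $C$ independent of $h$.

*Step 2: the coupling.* Let $\gamma$ be the process given by superposition for $(\mu_s,v_s)$. By Lemma C.1, (2.1) and the gluing lemma, there are $\tilde X\overset{\mathsf d}=BX_t(m)$ and $\tilde V\overset{\mathsf d}=V$ with
$$\|\tilde X-\gamma_0\|_r+\|\tilde V-\gamma_1\|_r=o(\varepsilon_t^2).$$
By translation invariance, (3.2) follows once we show that
$$D_t:=\varepsilon_t^{-2}\Big(\gamma_1-\gamma_0+\tfrac12B\Gamma_t\psi(\tilde V)\Big)=\varepsilon_t^{-2}\int_0^1\big(v_s(\gamma_s)+sB\Gamma_t\psi(\tilde V)\big)ds$$
tends to zero in $L^r$.

We have $\mathbb E|\gamma_s-\tilde V|\to0$. So (C.4) gives $\limsup\|D_t\|_1\le C\|(h-\psi)(V)\|_1$ for every bounded Lipschitz $h$. Such maps are dense in $L^1(\mu)$, and hence $\|D_t\|_1\to0$.

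*Step 3: uniform integrability.* Let $T'$ be an independent copy of $T$, and let $\mathcal A=\{|T-T'|\le K\}$. The vector $v_s(V_s)$ is a conditional expectation of $B\,\mathbb E[Y_t\mid Z_t+sY_t]$. Thus the splitting $J_s=J_s^{\mathcal A}+J_s^{\mathcal A^c}$ induces a splitting $v_s=v_s'+v_s''$. By (A.1), with exponents $r_1$ and $r$ respectively,
$$\|v_s'(V_s)\|_{r_1}\le CK^2\varepsilon_t^2,\qquad\|v_s''(V_s)\|_r\le C\varepsilon_t^2\,\big\||T-T'|^2\mathbf 1_{\mathcal A^c}\big\|_r.$$
The last norm tends to zero as $K\to\infty$, because $T\in L^{2r}$.

So $D_t$ is the sum of a family bounded in $L^{r_1}$ and a family that is uniformly as small as we wish in $L^r$. Hence $|D_t|^r$ is uniformly integrable, and $\|D_t\|_r\to0$. This proves (3.2). With $B=I_d$, the bound $\|H_t\|_r\le C\varepsilon_t^2$ and the lower bound of Theorem 3.3, it gives (3.1).

*Step 4: proof of (3.3).* Put $y=\varepsilon_t^{-2}Ba_t$ and $H=\varepsilon_t^{-2}H_t$. The vectors $H$ lie in a bounded subset of a finite-dimensional space of centered vectors in $L^r$. By (3.2), we must compare
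$$\varepsilon_t^{-2}\,\mathcal W_r\big(V+\varepsilon_t^2(y+H),V\big)\quad\text{and}\quad[y+H]_{r,V}.$$
For $|y|\le K$ their difference tends to zero uniformly, by Lemma A.1.

For every $y$, both lie between $|y|$ and $\|y+H\|_r$. It remains to show that $\|y+H\|_r-|y|\to0$ as $|y|\to\infty$, uniformly in $H$. By compactness we may fix $H$ and assume $y/|y|\to e$. Dominated convergence then gives the limit $\mathbb E\langle e,H\rangle=0$. ∎

**Proof of Corollary 3.5.** Apply the identity defining $\mathsf S$ to functions of $\langle v,X_\infty\rangle$, using a cutoff. It shows that $\mathsf S_v$ exists and that
$$\mathbb E[\langle h,\mathsf S\rangle\mid\langle v,X_\infty\rangle]=\langle v,h\rangle\,\mathsf S_v,\qquad h\in F.$$
Taking $h=\Gamma_tv$, the first formula is (3.3) for $B=v^T$.

For $|v|=1$, both the projected distance and $w_t(v,x)$ lie within $C\varepsilon_t^2$ of $|\langle v,a_t\rangle|$, with $C$ independent of $v$. For the projected distance this follows from (3.1) at $x=m$. Dominated convergence in $v$ and Minkowski's inequality give the second formula. ∎

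### C.3. Proofs of Subsection 3.3

**Proof of Proposition 3.6.** (1) Let $\varphi'=\psi\in C_c^\infty$. Taylor's formula and (2.1) give
$$\mathbb E\varphi(X_\infty)-\mathbb E\varphi(X_t(m))=\tfrac12q^{2t}\operatorname{Var}(X_\infty)\big(\mathbb E\psi'(X_\infty)+o(1)\big).$$
Suppose the lower limit in the statement is $L<\infty$. By (A.2),
$$|\mathbb E\psi'(X_\infty)|\le\frac{2L}{\operatorname{Var}(X_\infty)}\,\|\psi(X_\infty)\|_{r^*}.$$
By duality, $X_\infty$ has a score with $L^r$ norm at most $2L/\operatorname{Var}(X_\infty)$.

(2) Remark 2.2 gives $\theta\le b$. The law of $T_{1+k}$ has an atom of mass $b^k$, and Rajchman measures have no atoms, so $\theta=b$.

We have $X_t(m)\ge q^tm$, whereas
$$\mathbb P(X_\infty\le q^tm/2)\ge b^t\,\mathbb P(X_\infty\le m/2)=cb^t.\tag{C.5}$$
Thus $W_t^r\ge cb^tq^{rt}$, which contradicts (3.1) if $b>q^r$.

Now let $b=q^r$ and $r>1$, and suppose (3.1) holds. By (1), $X_\infty$ has a density $f$ with $g=f^{1/r}\in W^{1,r}$. Since $g(0)=0$, Hölder's inequality gives $g(y)=o(y^{1-1/r})$ as $y\downarrow0$. Hence $\mathbb P(X_\infty\le y)=o(y^r)$, contrary to (C.5).

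(3) Let $y_0=1$, and for $n\ge1$ define
$$z_n=ny_{n-1},\qquad t_n=\lceil2^{n+1}z_n^p\rceil,\qquad y_n=q^{-t_n}z_n,\qquad w_n=2^{-n}y_n^{-p}.$$
Put $w_0=1-\sum_{n\ge1}w_n$, and let $\xi_0$ have law $\sum_{n\ge0}w_n\operatorname{Unif}[y_n,y_n+1]$. This law has a density and a finite $p$-th moment.

Let $t=t_n$ with $n$ large. Each innovation is at most $y_{n-1}+1$ or at least $y_n$. Therefore
$$X_t(m)\le m+\frac{y_{n-1}+1}{1-q}\le z_n-1\qquad\text{or}\qquad X_t(m)\ge\frac{z_n}q\ge z_n+2m+2.$$
By independence and Markov's inequality, with probability at least $w_n/2$ we have both $\xi_t\in[y_n,y_n+1]$ and $\sum_{j\ne t}q^j\xi_j\le2m$. In that case $X_\infty\in[z_n,z_n+2m+1]$. Every coupling moves this mass by at least one, so
$$W_t^r\ge w_n/2\ge q^{pt}/t.\qquad∎$$
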